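# A short self-contained proof that minimum width envelopes are hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract** The *minimum width envelope* problem asks which $K$ out of $N$ time series to discard so that the envelope of the rest is smallest. Korpela, Puolamäki and Gionis showed that the problem is **NP**-hard. They also showed that the complement objective, the area cut away from the envelope, cannot be approximated within some fixed power of the instance size, provided that SAT has no probabilistic algorithm with running time $2^{n^\epsilon}$ for some $\epsilon>0$. Their proof depends, through two intermediate papers, on Khot's quasi-random PCP. We prove the same theorem, under the same assumption, by a direct reduction from SAT. The argument needs linear algebra, one Fourier identity and the basic linearity test, whose proof we include. It uses neither the PCP theorem nor any other inapproximability result.

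**Keywords** Confidence band · Minimum width envelope · Hardness of approximation · Linearity testing

## 1 Introduction

A simple way to draw a confidence band for a collection of time series is to discard a few of them and take the envelope of the others. Korpela et al. (2014) call the search for the narrowest such band the *minimum width envelope* (MWE) problem. Their main theorem says that the problem is **NP**-hard and that, under a subexponential-time assumption on SAT, the area saved is hard to approximate within a polynomial factor.

Their reduction is brief because it imports the approximation gap. The gap is passed along by Xavier (2012) and Ambühl et al. (2011), and it originates in a 47-page paper of Khot (2006). In this work we replace that whole chain by an elementary argument.

A small example shows the mechanism. Draw three rows of a dataset at random, and label a row 0 if it is discarded and 1 if it is kept. Suppose that any two of the labels are independent fair bits. Then all three rows are discarded with probability $1/4$ if the sum of the labels is always even, but with probability $1/8$ if it is even only half of the time. A time point at which just these three series have a spike therefore rewards a solution for passing a parity check. We construct a parity check on a constant number of rows that has this independence property, approximately, for *every* balanced labeling. The best probability of passing it reveals whether a given formula is satisfiable.

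The contributions of this work are:

1. A parity check of this kind, built from tensors over a field of constant size,
2. A complete analysis of the check, and
3. As a consequence, a self-contained proof of the theorem of Korpela et al., with its original assumption and form of ratio.

We first state the theorem and reduce it to a constant gap. We then construct the check and analyze it. Finally we discuss earlier work, including the ideas that we borrow from Khot and others.

## 2 Problem definition

### 2.1 The MWE problem and its complement objective

The data are an $N\times M$ matrix $\mathbf X$ whose rows, indexed by a set $R$, are time series. The envelope of $I\subseteq R$ has size
$$U(I)=\sum_{j=1}^M\Big(\max_{i\in I}\mathbf X[i,j]-\min_{i\in I}\mathbf X[i,j]\Big).$$

**Problem 1** (MWE) Given $\mathbf X$ and $K$, find a set $S\subseteq R$ of $K$ rows that minimizes $U(R\setminus S)$.

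The *complement objective*, which is to be maximized, is $\Delta U(S)=U(R)-U(R\setminus S)$.

We need only one kind of instance. Let $C_1,\dots,C_M\subseteq R$ be nonempty sets, each of size less than $N-K$, and let column $j$ of $\mathbf X$ be the indicator of $C_j$. Every column has width one, and it keeps a zero whichever $K$ rows are discarded. Hence
$$\Delta U(S)=|\{j: C_j\subseteq S\}|.\tag{1}$$

### 2.2 Complexity of the problem

The following statement is proved in Sects. 3 and 4.

**Theorem 1** *For every integer $d\ge2$ there are constants $t$ and $0<p_0<p_1<1$ with the following property. A SAT formula of size $n$ determines an explicit set $R$ of size $N=2^{\Theta(n^{12/d})}$, a power of two, an integer $K\le0.6N$, and a random tuple $(x^1,\dots,x^t)\in R^t$ that can be sampled in time polynomial in $n$. Write $P(S)=\Pr[x^1,\dots,x^t\in S]$.*

*(i) If the formula is satisfiable, then $P(S)\ge p_1$ for some $S$ of size $K$.*

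*(ii) Otherwise $P(S)\le p_0$ for every $S$ of size $K$.*

The sampler makes one uniform choice from a fixed finite set whose size need not be a power of two. Fair coins simulate this choice with negligible error.

Next is the main theorem of Korpela et al. (2014, Theorem 3), with the assumption and ratio of their Theorem 2 written out.

**Theorem 2** *The MWE problem is **NP**-hard. Moreover, for every $\epsilon>0$ there is an $\epsilon'>0$ such that, if SAT has no bounded-error probabilistic algorithm running in time $2^{n^\epsilon}$, then no polynomial time algorithm achieves the ratio $1/(NM)^{\epsilon'}$ for the complement objective. Both claims hold for 0–1 data.*

*Proof* For **NP**-hardness, let the $C_j$ be the edges of a graph, and add isolated vertices until $N\ge K+3$. By Eq. (1), the value $\binom K2$ is attainable exactly when the graph has a clique of size $K$.

For inapproximability, apply Theorem 1 with $d>12/\epsilon$. We may assume that $n$ is large. Put $r=\log_2N$ and $M=\lceil Np_0^{-2r}\rceil$. Independently for each $j$, let $C_j$ consist of the rows that occur in $r$ independent tuples. Then $|C_j|\le rt<N-K$ and $\Pr[C_j\subseteq S]=P(S)^r$.

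By Hoeffding's inequality, the mean of $M$ independent 0–1 variables misses its expectation by more than $\delta$ with probability at most $2e^{-2M\delta^2}$. Take $\delta=p_0^r$ and a union bound over $S$. Except with probability $2^{N+1}e^{-2N}$,
$$|\Delta U(S)-MP(S)^r|\le Mp_0^r\quad\text{for all $S$ of size $K$.}$$
Thus the optimum is at most $2Mp_0^r$ for an unsatisfiable formula. For a satisfiable one it is at least $(N^c-1)Mp_0^r$, where $c=\log_2(p_1/p_0)>0$.

We have $NM\le N^{c'}$ for a constant $c'$ depending only on $d$. Put $\epsilon'=c/(2c')$. An algorithm with ratio $1/(NM)^{\epsilon'}\ge N^{-c/2}$ separates the two cases. It therefore decides SAT in probabilistic time $2^{O(n^{12/d})}\le2^{n^\epsilon}$. □

## 3 Construction

Let $F$ be the field with $q$ elements, where $q\ge5d$ is a power of two that is large in terms of $d$. We fix $q$ at the very end. *Constants in $O(\cdot)$ depend only on $d$.* Two functions are *$\delta$-close* if they differ on at most a $\delta$-fraction of inputs. For distributions, closeness refers to total variation distance.

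For $x=(x_1,\dots,x_d)\in(F^m)^d$ we call the $x_s$ the *slots* of $x$, and we call $\bar x=x_1\otimes\dots\otimes x_d$ a *pure* tensor. A *parity* on $(F^m)^{\otimes d}$ is an $\mathbb F_2$-linear map to $\mathbb F_2$. Each parity equals $v\mapsto\operatorname{Tr}\langle T,v\rangle$ for a unique tensor $T$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$ and $\langle\cdot,\cdot\rangle$ is the dot product. For a nonzero parity $\alpha$ and uniform $x$,
$$0\le\mathbb E_x(-1)^{\alpha(\bar x)}\le d/q.\tag{2}$$
Indeed, averaging over $x_1$ leaves the probability that the linear form $\langle T,\,\cdot\otimes x_2\otimes\dots\otimes x_d\rangle$ is zero. Each substitution of a uniform vector annihilates a nonzero multilinear form with probability at most $1/q$.

### 3.1 From formulas to codes

The *weight* $\operatorname{wt}$ of a vector is the fraction of its entries that are nonzero. The first step is known (Austrin and Khot 2014; Bhattiprolu et al. 2025), and we include its proof.

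**Lemma 1** *One can compute in polynomial time a basis of a binary linear code $\mathcal C$ of length $\ell^d$, with $\ell=\Theta(n^{4/d})$, such that the following holds. If the formula is satisfiable, some nonzero codeword has weight at most $1/4$. Otherwise all nonzero codewords have weight at least $1/3$.*

*Proof* Using a variable for each input and gate, write the formula as quadratic equations over $\mathbb F_2$ in $z_1,\dots,z_\nu$, where $\nu=\Theta(n)$ after padding. Replace $z_iz_j$, $z_i$ and $1$ by $Z_{ij}$, $Z_{0i}$ and $Z_{00}$. Let $\mathcal Z$ be the space of symmetric binary matrices $(Z_{ij})_{0\le i,j\le\nu}$ that satisfy these linear equations together with $Z_{ii}=Z_{0i}$ for all $i$.

A symmetric binary matrix of rank one is $zz^T$ with $z\ne0$, and the conditions $z_i=z_0z_i$ force $z_0=1$. So $\mathcal Z$ contains a matrix of rank one exactly when the formula is satisfiable.

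Let $F'$ be the smallest field of order $2^{de}\ge50\nu$ with $e$ an integer. Define a binary matrix $G$ by
$$(Gz)_{a,b}=\operatorname{Tr}\Big(b\sum_{i=0}^\nu z_ia^i\Big),\qquad a,b\in F'.$$
For $z\neq0$ the polynomial has at most $\nu$ roots, so $0.49\le\operatorname{wt}(Gz)\le0.5$. In particular $G$ is injective. Put $\mathcal C=\{GZG^T:Z\in\mathcal Z\}$, so that $\ell=2^{4e}$.

If $Z$ has rank one, then $GZG^T$ is nonzero and has weight at most $1/4$. If $Z$ has larger rank, then $GZG^T$ has two independent columns $g,g'$. All its rows and columns lie in the image of $G$. The fraction of nonzero rows is therefore at least
$$\tfrac12\big(\operatorname{wt}(g)+\operatorname{wt}(g')+\operatorname{wt}(g+g')\big)\ge1.5\cdot0.49,$$
and the weight is at least $1.5\cdot0.49^2>1/3$. □

### 3.2 From codes to three pure tensors

We now fix the rows of the dataset and the number to discard:
$$m=\ell^3,\qquad R=(F^m)^d,\qquad N=q^{md},\qquad K=\lfloor(1+d/q)N/2\rfloor.$$

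**Lemma 2** *One can sample $u^1,u^2,u^3\in R$ in polynomial time so that $w=\bar u^1+\bar u^2+\bar u^3$ has the following property. If the formula is satisfiable, some nonzero parity $\alpha$ has $\Pr[\alpha(w)=1]\le1/8$. Otherwise every nonzero parity has $\Pr[\alpha(w)=1]\ge1/6$.*

*Proof* Index the coordinates of $\mathcal C$ by $[\ell]^d$, where $[\ell]=\{1,\dots,\ell\}$. Let $\Pi$ be a binary matrix with image $\mathcal C$ and $\Pi^2=\Pi$, and let $J$ be the identity matrix of the same size. Write the entries of $T\in(F^m)^{\otimes d}$ as $T_{ijk}$ with $i,j,k\in[\ell]^d$, where slot $s$ carries the index $(i_s,j_s,k_s)$.

Independently choose pure tensors $a,b,c\in(F^\ell)^{\otimes d}$ with uniform factors, a uniform $\lambda\in F$ and a uniform standard basis vector $e_i$. Set
$$w=a\otimes b\otimes c\;+\;\langle\Pi,a\otimes b\rangle\,c\otimes J\;+\;\lambda\,e_i\otimes J.$$
Since $J$ is the $d$th tensor power of the $\ell\times\ell$ identity, each term is a pure tensor of $(F^m)^{\otimes d}$ with explicit factors. These factors define $u^1,u^2,u^3$.

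Given $T$, put $\tau_i=\sum_jT_{ijj}$. Then
$$\langle T,w\rangle=\langle T+\Pi\otimes\tau,\;a\otimes b\otimes c\rangle+\lambda\tau_i,$$
and by independence
$$\mathbb E(-1)^{\operatorname{Tr}\langle T,w\rangle}=\beta\cdot(1-\operatorname{wt}(\tau)).\tag{3}$$
Here $\beta=1$ if $T=\Pi\otimes\tau$. Otherwise $0\le\beta\le3d/q<2/3$, by Eq. (2) for tensors of order $3d$.

If the formula is satisfiable, take $T=\Pi\otimes g$ for a nonzero codeword $g$ of weight at most $1/4$. Then $\tau=\Pi g=g$, and (3) is at least $3/4$.

If it is unsatisfiable, we must bound (3) by $2/3$ for every $T\ne0$. Only the case $T=\Pi\otimes\tau$ remains. Then $\tau\ne0$, and the definition of $\tau$ gives $\tau=\Pi\tau$. Expand $\tau$ in a basis of $F$ over $\mathbb F_2$. Every binary component is fixed by $\Pi$ and so lies in $\mathcal C$, and some component is nonzero. Hence $\operatorname{wt}(\tau)\ge1/3$. □

### 3.3 The parity check

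The rows $u^1,u^2,u^3$ are far from uniform and independent. We therefore rewrite $w$ at random as a longer sum of pure tensors, working in a space of constant dimension. Put
$$Y=(F^5)^d,\qquad V=(F^5)^{\otimes d},\qquad t=5^d+2.$$
For $v\in V$, let $D_v$ be the uniform distribution on the tuples $(y^1,\dots,y^t)\in Y^t$ with $\sum_i\bar y^i=v$. Such tuples exist because $V$ has a basis of $5^d$ pure tensors. A tuple $L=(L_1,\dots,L_d)$ of $m\times5$ matrices over $F$ maps $Y$ to $R$ by $Ly=(L_1y_1,\dots,L_dy_d)$.

Algorithm 1 samples the tuple of Theorem 1. The constant $\gamma>0$ is chosen in Sect. 4.3.

> **Algorithm 1** Parity check
>
> 1. Choose $L_1,\dots,L_d$ uniformly, and set $v=0$ and $w=0$.
> 2. With probability $\gamma$, do the following. Sample $u^1,u^2,u^3$ and $w$ as in Lemma 2. Overwrite the first three columns of each $L_s$ by $u^1_s,u^2_s,u^3_s$. Set $v=e_1^{\otimes d}+e_2^{\otimes d}+e_3^{\otimes d}$.
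> 3. Draw $(y^1,\dots,y^t)$ from $D_v$ and **return** $(x^1,\dots,x^t)=(Ly^1,\dots,Ly^t)$.

We speak of a *formula check* if step 2 is carried out, and of a *plain check* otherwise. In both cases $L_1\otimes\dots\otimes L_d$ maps $v$ to $w$, so
$$\bar x^1+\dots+\bar x^t=w.\tag{4}$$

We also record that, in both cases, for independent uniform $y,y'\in Y$,
$$(Ly,Ly')\text{ is $O(1/q)$-close to uniform on }R^2.\tag{5}$$
Indeed, except with probability $O(1/q)$, the last two coordinates of $y_s$ and of $y'_s$ form linearly independent vectors for every $s$. The last two columns of the $L_s$ then make the pair exactly uniform.

## 4 Properties of the parity check

### 4.1 The check in constant dimension

**Lemma 3** *(a) Let $f_1,\dots,f_t:Y\to[-1,1]$, with at least one $f_i$ identically $1$. Then for every $v$,*
$$\mathbb E_{D_v}\prod_if_i(y^i)=\prod_i\mathbb E_yf_i(y)+O(1/q).$$
*In particular, each $y^i$ is $O(1/q)$-close to uniform.*

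*(b) If $h:Y\to\mathbb F_2$ has $\Pr_{D_0}[\sum_ih(y^i)=1]=\theta$, then $h$ is $O(\theta+1/q)$-close to $y\mapsto\alpha(\bar y)$ for some parity $\alpha$ on $V$.*

*Proof* Put $\hat f(\alpha)=\mathbb E_yf(y)(-1)^{\alpha(\bar y)}$. For any number of independent uniform $y^i$, orthogonality of characters gives
$$|V|\cdot\mathbb E\Big[\mathbf 1\Big\{\sum_i\bar y^i=v\Big\}\prod_if_i(y^i)\Big]=\sum_\alpha(-1)^{\alpha(v)}\prod_i\hat f_i(\alpha).\tag{6}$$
First take $v=0$ and $t-1$ copies of a function $f:Y\to[-1,1]$. The left side is largest for $f=1$. Since $t-1$ is even and $|V|=q^{t-2}$, Eq. (2) yields
$$\sum_\alpha|\hat f(\alpha)|^{t-1}\le\sum_\alpha\hat1(\alpha)^{t-1}\le1+q^{t-2}(d/q)^{t-1}=1+O(1/q).\tag{7}$$

(a) Use (6) with $t$ factors. The term $\alpha=0$ is $\prod_i\mathbb Ef_i$. Every other term has a factor $\hat1(\alpha)\in[0,d/q]$. By Hölder's inequality and (7), these terms total $O(1/q)$. Taking all $f_i=1$ shows that $|V|\Pr[\sum_i\bar y^i=v]=1+O(1/q)$. Dividing by this quantity gives the claim.

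(b) We may assume $\theta<1/2$. For $f=(-1)^h$ and $v=0$, Eq. (6) gives
$$0<(1-2\theta)(1+O(1/q))=\sum_\alpha\hat f(\alpha)^t\le\max_\alpha\hat f(\alpha)\cdot\sum_\alpha|\hat f(\alpha)|^{t-1}.$$
By (7), some $\alpha$ has $\hat f(\alpha)\ge1-2\theta-O(1/q)$. Finally, $\hat f(\alpha)=1-2\Pr[h(y)\ne\alpha(\bar y)]$. □

### 4.2 Containment is governed by parity

For $S\subseteq R$, let $h:R\to\mathbb F_2$ be $0$ on $S$ and $1$ elsewhere. The check *fails* if $\sum_ih(x^i)=1$. Let $\rho(S)$ be the probability of failure.

**Lemma 4** *If $N/2\le|S|\le K$, then $P(S)=2^{1-t}(1-\rho(S))+O(q^{-1/2})$.*

*Proof* Put $f=(-1)^h$, so that $0\le\mathbb Ef\le d/q$. Then
$$P(S)=\mathbb E\prod_i\frac{1+f(x^i)}2=2^{-t}\sum_{A\subseteq[t]}\mathbb E\prod_{i\in A}f(x^i).$$
The terms $A=\emptyset$ and $A=[t]$ of the sum add up to $2-2\rho(S)$. For any other $A$, condition on $L$ and $v$. By Lemma 3(a), the term becomes $b_L^{|A|}+O(1/q)$, where $b_L=\mathbb E_yf(Ly)$. By (5),
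$$\mathbb E\,b_L^2=\mathbb E\,f(Ly)f(Ly')=(\mathbb Ef)^2+O(1/q)=O(1/q).$$
Hence $\mathbb E|b_L|^{|A|}\le\mathbb E|b_L|=O(q^{-1/2})$. □

### 4.3 The gap

Every function $h(x)=\alpha(\bar x)$, with $\alpha$ a parity, satisfies the identities
$$\begin{aligned}h(\dots,x_s+x'_s,\dots)&=h(\dots,x_s,\dots)+h(\dots,x'_s,\dots)&&(1\le s\le d),\\ h(\lambda x_1,\dots,x_s,\dots)&=h(x_1,\dots,\lambda x_s,\dots)&&(2\le s\le d),\end{aligned}\tag{8}$$
where the slots not shown are those of $x$. The converse is robust, by a routine extension of the linearity test that we prove in the Appendix.

**Lemma 5** *If $h:R\to\mathbb F_2$ violates each identity in (8) with probability at most $\sigma$, over uniform $x,x'\in R$ and $\lambda\in F$, then $h$ is $O(\sigma)$-close to $x\mapsto\alpha(\bar x)$ for some parity $\alpha$.*

*Proof of Theorem 1* Suppose first that the formula is satisfiable. Take $\alpha$ from Lemma 2 and let $S=\{x:\alpha(\bar x)=0\}$. By (2), $N/2\le|S|\le K$. By (4), the check fails exactly when $\alpha(w)=1$, so
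$$\rho(S)\le\gamma/8.\tag{9}$$

Now suppose that the formula is unsatisfiable, and let $|S|=K$. Let $\theta$ and $\theta'$ be the failure probabilities of the plain check and the formula check, and put $\sigma=\theta+1/q$. We claim that
$$\theta'\ge1/6-C\sigma\tag{10}$$
for a constant $C$ depending only on $d$.

Let $\theta_L$ be the failure probability of the plain check given $L$. By Lemma 3(b), the function $y\mapsto h(Ly)$ is $O(\theta_L+1/q)$-close to a function that satisfies (8) on $Y$. Each identity involves at most three points, each $1/q$-close to uniform. So $y\mapsto h(Ly)$ violates each identity with probability $O(\theta_L+1/q)$.

The map $L$ is $F$-linear in each slot. Averaging over $L$ and using (5), we find that $h$ violates each identity on $R$ with probability $O(\sigma)$. By Lemma 5, $h$ is $O(\sigma)$-close to some $x\mapsto\alpha(\bar x)$.

If $\alpha=0$, then $\sigma$ is at least a positive constant, because $h=1$ on at least $0.4N$ rows. In this case (10) holds trivially for large $C$.

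Let $\alpha\ne0$. In the formula check, each $x^i$ is $O(1/q)$-close to uniform, by Lemma 3(a) and (5). Except with probability $O(\sigma)$, we therefore have
$$\sum_ih(x^i)=\sum_i\alpha(\bar x^i)=\alpha(w).$$
Lemma 2 now gives (10).

Choose $\gamma\le1/(C+1)$ to be a power of $1/2$. Then $1-\gamma\ge\gamma C$, and (10) gives
$$\rho(S)=(1-\gamma)\theta+\gamma\theta'\ge\gamma/6-1/q.\tag{11}$$

Finally set $p_1=2^{1-t}(1-0.14\gamma)$ and $p_0=2^{1-t}(1-0.15\gamma)$, and note that $1/8<0.14<0.15<1/6$. Fix $q$ large enough in terms of $d$. Lemma 4 turns (11) into $P(S)\le p_0$ and (9) into $P(S)\ge p_1$. In the latter case, enlarging $S$ to exactly $K$ rows cannot decrease $P(S)$. Since $q$ is a constant, $N=q^{d\ell^3}=2^{\Theta(n^{12/d})}$, and Algorithm 1 runs in polynomial time. □

## 5 Related work

Theorem 2 is due to Korpela et al. (2014), who reduce from Maximum $k$-Subset Intersection. Equation (1) is a variant of their 0–1 encoding. Xavier (2012) obtained the hardness of that problem from Maximum Edge Biclique, for which Ambühl et al. (2011) rely on the quasi-random PCP of Khot (2006). Approximation of the width itself is studied by Tatti (2021).

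The closest work to ours is Khot's, and the overall plan is his. One starts from the minimum distance of a code, passes to homogeneous constraints on a low-degree encoding, and analyzes a parity check by Fourier methods. Related uses of balanced parity checks appear in Holmerin and Khot (2004) and, for random formulas, in Feige (2002). Khot carries out the plan with a sum-check protocol, a low-degree test in the low-agreement regime, and the composition of an outer and an inner verifier.

Our simplification lies in Lemmas 2–4 and Algorithm 1. A single tensor identity takes the place of the sum-check protocol. The field and the degree are constant, so no composition is needed. Lemma 4 converts any constant gap in the parity check into a gap in containment, so it suffices to decode labelings that almost always pass. The price is a very small gap. It is enough for Theorem 2, but we do not recover the full guarantees of Khot's PCP.

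The remaining ingredients are known. Lemma 1 uses the rank argument of Austrin and Khot (2014), in the PCP-free form of Bhattiprolu et al. (2025), with a small-bias code of Alon et al. (1992). The consistency check in Lemma 2 is in the spirit of the tensor test of Arora et al. (1998). Lemma 5 iterates the test of Blum et al. (1993), using the majority argument usually credited to Coppersmith. Testing slot by slot goes back to Babai et al. (1991). The sampling in the proof of Theorem 2 is the randomized product of Berman and Schnitger (1992).

A second route has appeared recently. Rashkovits (2026) derives a constant **NP**-hardness gap for Densest $k$-Subgraph in bounded-degree graphs, assuming intermediate results of a preprint on Uniform Sparsest Cut (OpenAI 2026). Combined with the randomized product, this would give a polynomial ratio for the complement objective under the weaker assumption $\mathbf{NP}\not\subseteq\mathbf{BPP}$. That route rests on a construction of more than forty pages. Our reduction takes subexponential time and does not reach the weaker assumption.

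## 6 Conclusions

We have given a self-contained proof that the MWE problem is **NP**-hard and that its complement objective is hard to approximate within a polynomial factor, under the assumption on SAT used by Korpela et al. The gap is created by the difference in weight between codewords of rank one and codewords of higher rank. It reaches the envelope through one observation: when a tensor in a small space over a large field is written at random as a sum of enough pure tensors, any proper subset of the summands behaves almost independently in product averages. We have made no attempt to optimize $\epsilon'$.

## 7 Appendix

### 7.1 Proof of Lemma 5

Let $A$ and $B$ be finite vector spaces over $\mathbb F_2$. We first show, by induction on $d$, that if $h:A^d\to B$ violates additivity in each slot with probability at most $\sigma$, then $h$ is $O(\sigma)$-close to a map that is additive in every slot.

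*One slot.* We show that $h$ is $6\sigma$-close to an additive map, so we may assume $\sigma<1/6$. Fix $x$. With probability at least $1-2\sigma$ over $y,y'$,
$$h(x+y)+h(y')=h(x+y+y')=h(x+y')+h(y).$$
Thus two independent samples of $h(x+y)+h(y)$ agree with probability above $2/3$. Some value $g(x)$ is therefore taken with probability above $2/3$. For any $x,x'$, a union bound gives a $y$ such that
$$\begin{aligned}g(x)&=h(x+y)+h(y),\\ g(x')&=h(x'+x+y)+h(x+y),\\ g(x+x')&=h(x+x'+y)+h(y).\end{aligned}$$
Hence $g$ is additive. Whenever $g(x)\ne h(x)$, additivity of $h$ fails at $(x,y)$ for more than $2/3$ of all $y$. So $h$ is $1.5\sigma$-close to $g$.

*Several slots.* Correct $h$ in the first slot, separately for each $(x_2,\dots,x_d)$. By averaging, the resulting map $h'$ is $6\sigma$-close to $h$. It therefore violates additivity in any other slot with probability at most $19\sigma$. Regard $h'$ as a map $A^{d-1}\to\operatorname{Hom}(A,B)$. A nonzero additive map is nonzero on at least half of $A$, so this map violates additivity in each slot with probability at most $38\sigma$. The induction hypothesis completes the step.

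*Scalars.* Now take $A=F^m$ and $B=\mathbb F_2$, and let $g$ be additive in every slot and $O(\sigma)$-close to $h$. For $s\ge2$, the expression
$$g(\lambda x_1,\dots,x_s,\dots)+g(x_1,\dots,\lambda x_s,\dots)$$
is nonzero with probability $O(\sigma)$, because it vanishes for $\lambda=0$ and both points are uniform for each $\lambda\ne0$. It is additive in each of $\lambda,x_1,\dots,x_d$. So it is either identically zero or nonzero with probability at least $2^{-d-1}$. In the second case $\sigma$ is at least a positive constant and the lemma is trivial.

We may thus assume that scalars move freely between the slots of $g$. Expanding in the standard basis,
$$g(x)=\sum_{i_1,\dots,i_d}g\big(x_{1,i_1}\cdots x_{d,i_d}\,e_{i_1},\,e_{i_2},\dots,e_{i_d}\big).$$
This is an $\mathbb F_2$-linear function of the entries of $\bar x$, that is, a parity. □
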